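# The Stochastic Fejér-Monotone Hybrid Steepest Descent Method: Two Counterexamples and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Slavakis's main convergence theorem for the stochastic Fejér-monotone hybrid steepest descent method (S-FM-HSDM), according to which every cluster point of the iterates almost surely solves an affinely constrained convex minimization task. The theorem is false as stated: two scalar examples satisfy all of its hypotheses and violate its conclusion, for different reasons. A corrected theorem is established under the same hypotheses, by a short proof. It bounds the suboptimality of every cluster point by two explicit defects, and both examples attain the bound. Where the defects vanish, the original conclusion holds and, moreover, the whole sequence converges. Both least-squares corollaries of the original theorem are recovered with no added hypothesis, and the one on the hierarchical recursive least squares is extended to singular correlation matrices.

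## I. Introduction

### A. Problem statement

Let $\mathcal X$ be a finite-dimensional real Hilbert space, $\mathcal A\subset\mathcal X$ an affine set, and $f,h,g$ convex functions, with $f$ smooth. The task

$$\min_{x\in\mathcal A}\ \Phi(x):=f(x)+h(x)+g(x)\tag{P}$$

is assumed to have a solution. At time $n$, the user knows $g$, but sees only random estimates $f_n,h_n,\mathcal A_n$ of the remaining data. S-FM-HSDM [1] turns those estimates into a sequence $(x_n)_n$ of random variables (RVs). Its main almost-sure (a.s.) guarantee is the following. Labels (A1)–(A8) follow the numbering of [1], and the assumptions are restated in Section III.

**Claim** ([1, Thm. 1]). *Under (A1), (A3), (A4), (A6), (A7) and (A8), a.s., $(x_n)_n$ has cluster points, and each of them solves (P).*

A companion statement [1, Thm. 2] asserts convergence to a solution whenever the constraint is known exactly.

### B. Case study: Sparsity-aware least squares

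Consider square-integrable data $(\mathbf a_n,b_n)\in\mathbb R^N\times\mathbb R$ for which $\mathbf R:=\mathbb E(\mathbf a_n\mathbf a_n^\top)$, $\mathbf r:=\mathbb E(b_n\mathbf a_n)$ and $\mathbb E(b_n^2)$ do not depend on $n$. Let $l(\mathbf x):=\frac12\mathbb E[(\mathbf a_n^\top\mathbf x-b_n)^2]$, and let $\mathbf R_n,\mathbf r_n,l_n$ be the corresponding averages over the first $n$ samples. The two instances of (P) treated in [1] are, for $\rho>0$,

$$\min_{\mathbf x}\ l(\mathbf x)+\rho\|\mathbf x\|_1,\tag{CRegLS}$$

$$\min_{\mathbf x}\ \|\mathbf x\|_1\quad\text{subject to}\quad\mathbf{Rx}=\mathbf r.\tag{HLS}$$

### C. Prior art

S-FM-HSDM extends the deterministic FM-HSDM [2], which was motivated by PG-EXTRA [3]. The closest earlier argument is [1, App. C]. It combines stochastic quasi-Fejér monotonicity [4] with estimates in an $L^2$ space of RVs, $\epsilon$-subdifferentials and repeated extractions of subsequences. Study [5] applies the Claim without reproving it. No other proof, and no correction, appears to be available.

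Several ingredients of the present proof are borrowed. The energy $V_n$ of Appendix B is that of [1], [2], written without an operator square root, and its form goes back to [3]. The probabilistic tools are due to Robbins and Siegmund [6] and to Blackwell and Dubins [7]. Uniqueness of the cluster point is obtained by Opial's argument [8]; see [4, Prop. 2.3] for a stochastic version.

The mechanisms behind the counterexamples are also known in other settings. Conditioning need not preserve undominated a.s. convergence [9], and a recursion that never forgets an early error can end up minimizing a tilted loss [10, App. C.4].

### D. Contributions and structure of the manuscript

**The Claim is false, so it is not proved here as stated.** The same is true of [1, Thm. 2]. Theorem 1 below replaces both. It keeps their hypotheses and gives a sharp bound on the failure of optimality. Where that bound is zero, it yields convergence of the whole sequence, even for inexact constraints.

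The proof consists of one energy identity, one projection and one truncation, followed by Opial's argument. It needs no $L^2$ estimates and no $\epsilon$-subdifferentials, and it uses no result of [1] or [2].

Section II states the results, Section III lists the assumptions, and Section IV gives the counterexamples. Proofs are placed in the appendices.

## II. S-FM-HSDM and Its Properties

### A. The mappings $T$ and $(T_n)_n$

The constraint is encoded as $\mathcal A=\operatorname{Fix}T$, where $Tx=Qx+\pi$ and $Q$ is self-adjoint with $0\preceq Q\preceq\mathrm{Id}$. Random mappings $T_nx=Q_nx+\pi_n$ estimate $T$. Define

$$B:=\mathrm{Id}-Q,\qquad P:=\text{the orthogonal projection onto }\ker B.$$

For any $z\in\mathcal A$, it follows that $(\mathrm{Id}-T)x=B(x-z)$ and $\mathcal A=z+\ker B$. Moreover, $PB=0$.

For (HLS), the methods HRLSa and HRLSb of [1] take $f=f_n=h=h_n=0$, $g=\|\cdot\|_1$ and, respectively,

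$$T_n\mathbf x:=\mathbf x-\tfrac1\varpi(\mathbf R_n\mathbf x-\mathbf r_n),\qquad T_n\mathbf x:=(\mathbf I+\gamma\mathbf R_n)^{-1}(\mathbf x+\gamma\mathbf r_n).\tag{1}$$

Here $\gamma,\varpi>0$ are constants, with $\varpi\ge\max\{\|\mathbf R\|,\|\mathbf R_n\|\}$ for all $n$. Mapping $T$ is given by the same formulas with $(\mathbf R,\mathbf r)$.

For (CRegLS), the method S-FM-HSDM(CRegLS) works on pairs $(\mathbf x^{(1)},\mathbf x^{(2)})$. It takes $f=f_n=0$, $h=l(\mathbf x^{(1)})$, $h_n=l_n(\mathbf x^{(1)})$ and $g=\rho\|\mathbf x^{(2)}\|_1$, while $T_n=T$ is the projection onto $\{\mathbf x^{(1)}=\mathbf x^{(2)}\}$. Its output is the average of the two blocks.

### B. The recursion

Let $L>0$ be a Lipschitz constant of $\nabla f$. Fix $\alpha\in[1/2,1)$, $\beta:=1-\alpha$ and $\lambda\in(0,2\beta/L)$, and set $T_n^{(\alpha)}:=\alpha T_n+\beta\,\mathrm{Id}$. Starting from $x_0$, S-FM-HSDM computes

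$$\begin{aligned}
x_{1/2}&:=T_0^{(\alpha)}x_0-\lambda\nabla f_0(x_0),\\
x_{n+1/2}&:=x_{n-1/2}-\big[T_{n-1}^{(\alpha)}x_{n-1}-\lambda\nabla f_{n-1}(x_{n-1})\big]+\big[T_nx_n-\lambda\nabla f_n(x_n)\big],&&n\ge1,\\
x_{n+1}&:=\operatorname{Prox}_{\lambda(h_n+g)}(x_{n+1/2}),&&n\ge0.
\end{aligned}\tag{2}$$

The last line means that $\xi_{n+1}:=(x_{n+1/2}-x_{n+1})/\lambda\in\partial(h_n+g)(x_{n+1})$.

Let $\mathbb E_n$ denote conditional expectation given $\mathcal F_n:=\sigma(x_0,\dots,x_n)$. The errors in the constraint enter through

$$e_n:=(T-T_n)x_n,\qquad s_n:=\sum_{\nu=1}^ne_\nu,\qquad t_n:=\mathbb E_n(s_n),\qquad c_n:=\tfrac\beta\lambda Ps_n.\tag{3}$$

### C. Main theoretical properties

Once $(x_n)_n$ is known to be bounded, (A8)(i) supplies RVs $\tau_n\in\partial(h_n+g)(x_n)$. With $\sigma_n:=\|\nabla f(x_n)+\tau_n+c_n\|$, define the random *defects*

$$\delta:=\tfrac\beta\lambda\limsup_n\|Pt_n\|,\qquad\kappa:=\lim_{M\to\infty}\limsup_n\mathbb E_n\big(\sigma_n\mathbf 1_{\{\sigma_n>M\}}\big).\tag{4}$$

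The first measures the accumulated error parallel to $\mathcal A$. The second measures the failure of conditional uniform integrability.

**Theorem 1.** *Under the hypotheses of the Claim, the following hold a.s.*

*(i) The sequence $(x_n)_n$ is bounded. Its set of cluster points is nonempty and lies in $\mathcal A$.*

*(ii) If $\delta+\kappa<\infty$, then every cluster point $\bar x$ satisfies*

$$\Phi(\bar x)\le\Phi(z)+(\delta+\kappa)\|\bar x-z\|,\qquad\forall z\in\mathcal A.\tag{5}$$

*(iii) If $\delta=\kappa=0$, then $(x_n)_n$ converges to a solution of (P).*

*Assumptions (A4)(ii), (A7) and (A8)(iii) may be dropped, and so may (A1)(iv), apart from the existence of $t_n$. If $T_n=T$ for all $n$, then (A8)(ii) may be dropped as well.*

*Proof.* See Appendix B. ∎

When the estimates are consistent along sample paths, no moment condition on the subgradients is needed.

**Theorem 2.** *Let all losses be real-valued. Assume (A1)(i)–(iii), (A3), (A6), and either (A8)(ii) or $T_n=T$ for all $n$. Suppose that, a.s., $Ps_n\to0$ and $h_n-h_n(0)\to h-h(0)$ uniformly on bounded sets. Then $(x_n)_n$ converges a.s. to a solution of (P).*

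*Proof.* See Appendix C. ∎

**Corollary 1.** *Assume (A6), and that $(\mathbf R_n,\mathbf r_n)\to(\mathbf R,\mathbf r)$ a.s. Then HRLSa and HRLSb converge a.s. to a solution of (HLS), and S-FM-HSDM(CRegLS) converges a.s. to a solution of (CRegLS).*

*Proof.* See Appendix D. ∎

Corollary 1 contains [1, Cors. 1 and 2]. The first of those requires a non-singular $\mathbf R$, in which case (HLS) has only one feasible point. That restriction is removed here.

## III. Performance Analysis: The Assumptions

All hypotheses of the Claim are listed, including those that the proof does not use, so that the counterexamples can be checked. As in [1], the quantities displayed are taken to be RVs whose conditional expectations exist.

**(A1) Mappings.**

- (i) $T$ is as in Section II-A.
- (ii) A.s., each $Q_n$ is self-adjoint with $0\preceq Q_n\preceq\mathrm{Id}$.
- (iii) $Q_n\to Q$ and $\pi_n\to\pi$ a.s.
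- (iv) Every cluster point of $(\mathbb E(t_n))_n$ lies in $\operatorname{ran}B$.

For bounded $(\mathbb E(t_n))_n$, item (iv) says that $\mathbb E(Pt_n)\to0$. Condition $\delta=0$ is the same requirement with the outer expectation removed.

**(A3) Losses.** Functions $f,h,g$ and, a.s., $f_n,h_n$ are proper, lower semicontinuous and convex. Gradient $\nabla f$ exists everywhere and is $L$-Lipschitz. Gradients $\nabla f_n$ exist everywhere and are Lipschitz, with a common deterministic constant from some index on. For each $x$, $\nabla f_n(x)\to\nabla f(x)$ a.s.

**(A4) Asymptotic unbiasedness.**

- (i) With $\varepsilon_n(x):=\mathbb E_n[(h-h_n)(x)]$, both $\varepsilon_n(x)\to0$, for each fixed $x$, and $\varepsilon_n(x_n)\to0$ hold a.s.
- (ii) $\mathbb E_n[(\nabla f-\nabla f_n)(x_n)]\to0$ a.s.

Call $(x_*,\xi_*)$ an *optimal pair* if $x_*\in\mathcal A$, $\xi_*\in\partial(h+g)(x_*)$ and $\nabla f(x_*)+\xi_*\in\operatorname{ran}B$. For an arbitrary such pair, [1, (19b)–(19c)] defines

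$$\begin{aligned}
\vartheta_n:=2\Big\langle x_{n+1}-x_*,\ &(1-2\alpha)e_{n+1}+\alpha(Q-Q_{n+1})(x_{n+1}-x_n)+\alpha(T_n-T_{n+1})x_n\\
&-\beta s_{n+1}+\lambda(\nabla f-\nabla f_n)(x_n)-\lambda(\xi_{n+1}-\xi_*)\Big\rangle.
\end{aligned}\tag{6}$$

The second and third terms in the right-hand slot add up to $\alpha(e_{n+1}-e_n)$. Since $s_{n+1}=s_n+e_{n+1}$, all multiples of $e_{n+1}$ cancel, leaving

$$\vartheta_n=-2\big\langle x_{n+1}-x_*,\ \alpha e_n+\beta s_n+\lambda(\nabla f_n-\nabla f)(x_n)+\lambda(\xi_{n+1}-\xi_*)\big\rangle.\tag{7}$$

**(A6) Domination.** For each optimal pair, $\sum_n[\mathbb E_n(\vartheta_n)]^+$ is bounded a.s. by an integrable RV.

**(A7) Bounded variances.** For each $z$, $\sup_n\mathbb E\|(\nabla f-\nabla f_n)(z)\|^2<\infty$. Also, $\sup_n\mathbb E\|\pi_n-\pi\|^2<\infty$.

**(A8) Bounded subgradients.**

- (i) For every a.s. bounded $(z_n)_n$, there exist $\tau_n\in\partial(h_n+g)(z_n)$ with $\sup_n\mathbb E_n\|\tau_n\|<\infty$ a.s.
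- (ii) If $(x_n)_n$ is bounded a.s., so is $(\xi_n)_n$.
- (iii) If $\sup_n\mathbb E\|x_n\|^2<\infty$, then $\sup_n\mathbb E\|\xi_n\|^2<\infty$.

These assumptions force all losses to be real-valued, hence continuous. Indeed, (A8)(i), applied to constant sequences, makes $h_n+g$ a.s. finite on a countable dense set, and thus everywhere by convexity. Then (A4)(i) makes $h$ finite.

Condition $\kappa=0$ calls for slightly more than first moments. It holds a.s. if $\sup_n\mathbb E_n(\|\tau_n\|^p+\|Ps_n\|^p)<\infty$ a.s. for some $p>1$. This follows from $\sigma_n\mathbf 1_{\{\sigma_n>M\}}\le M^{1-p}\sigma_n^p$, since $\nabla f(x_n)$ is $\mathcal F_n$-measurable and a.s. bounded in $n$.

## IV. Counterexamples

Both examples use

$$\mathcal X=\mathcal A=\mathbb R,\qquad T=\mathrm{Id},\qquad f=f_n=0,\qquad L=\alpha=\tfrac12,\qquad\lambda=1.$$

Thus $B=0$ and $P=\mathrm{Id}$. In both, the only solution of (P) is $0$, and the only optimal pair is $(0,0)$. The algebraic identity (9) of Appendix B reduces to $\vartheta_n=2x_{n+1}(x_{n+1}-x_n)$.

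### A. A single zero-mean error in the constraint

Let $\eta=\pm1$ with equal probabilities, on a two-point probability space. Take $h=h_n=0$, $g(x)=x^2/2$ and $x_0=0$. Let $T_1$ be the projection onto $\mathcal A_1:=\{\eta\}$, and let $T_n=\mathrm{Id}$ for $n\ne1$. Then (2) gives $x_1=0$ and

$$x_{n-1/2}=\eta,\qquad x_n=\eta/2,\qquad\forall n\ge2.$$

Since $s_n=-\eta$ for $n\ge1$, $\mathbb E(t_n)=0$, and (A1) holds. Further, $\vartheta_1=1/2$ and every other $\vartheta_n$ is zero, so (A6) holds. Assumptions (A3), (A4), (A7) and (A8) are immediate on a two-point space.

Nevertheless, the limit $\eta/2$ never solves (P). This refutes the Claim.

Here $\delta=1/2$ and $\kappa=0$. Since $|\Phi'(\eta/2)|=1/2$, the constant in (5) cannot be reduced.

The step of [1, App. C] that fails is the proof that a random limit $\bar{\mathsf w}$ is orthogonal to $\ker B$. Orthogonality is tested in $L^2$ against deterministic vectors only, which gives information about $\mathbb E(\bar{\mathsf w})$ alone.

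### B. An unbiased loss that is rarely observed

Let $T_n=T$, $g=0$, $h(x)=|x|$ and $x_0=1$. For $n\ge0$, let $\chi_n$ be independent Bernoulli RVs with means $p_n:=2^{-n-2}$, and set

$$h_n(x):=\chi_n|x|/p_n.$$

Then $x_{n+1/2}=x_n$, and soft thresholding gives $x_{n+1}=(1-\chi_n)x_n$. Consequently, $\vartheta_n=0$ and $\xi_{n+1}\in\{0,1\}$, which gives (A6), (A8)(ii) and (A8)(iii).

Since $\chi_n$ is independent of $\mathcal F_n$, (A4) holds with zero bias. For any $(z_n)_n$, the choice $\tau_n:=\chi_n\operatorname{sgn}(z_n)/p_n$ has $\mathbb E_n|\tau_n|\le1$, so (A8)(i) holds. Assumptions (A1), (A3) and (A7) are immediate.

However, with probability at least $1-\sum_np_n=1/2$, all $\chi_n$ vanish and $x_n=1$ for every $n$. This refutes both the Claim and [1, Thm. 2].

On that event, $\delta=0$, $\kappa=1$, and (5) is an equality at $z=0$.

The step of [1, App. C] that fails here is the conditioning of an inequality which holds only beyond a random index. The event that this index has been passed need not belong to $\mathcal F_n$.

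## V. Conclusions

This paper showed that the hypotheses of [1, Thm. 1] guarantee bounded iterates and feasible cluster points, but guarantee optimality only up to the defects $\delta$ and $\kappa$. Neither defect can be omitted. When both vanish, or under the pathwise conditions of Theorem 2, the whole S-FM-HSDM sequence converges to a solution. As in [1, Thms. 1–2, Cors. 1–2], (A6) is a hypothesis throughout; its verification for particular data models is not addressed.

## Appendix A: Mathematical Preliminaries

For a self-adjoint $S\succeq0$, write $\|x\|_S^2:=\langle x,Sx\rangle$.

**Fact 1** ([11]). *For real-valued convex losses, $\partial\Phi=\nabla f+\partial(h+g)$, and $x_*\in\mathcal A$ solves (P) if and only if $\partial\Phi(x_*)$ meets $(\ker B)^\perp=\operatorname{ran}B$. Moreover, by the Baillon–Haddad theorem,*

$$\langle x-x',\nabla f(x)-\nabla f(x')\rangle\ge\tfrac1L\|\nabla f(x)-\nabla f(x')\|^2.$$

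**Fact 2** ([6, Thm. 1]). *Let $Z_n,a_n$ be finite, nonnegative and $\mathcal F_n$-measurable, with $\mathbb E_n(Z_{n+1})\le Z_n+a_n$ and $\sum_na_n<\infty$ a.s. Then $(Z_n)_n$ has a finite limit a.s.*

**Fact 3** (bounded case of [7, Thm. 2], also known as Hunt's lemma). *Let $Y_n$ be RVs, not necessarily adapted, with $0\le Y_n\le M$ for a constant $M$. If $Y_n\to0$ a.s., then $\mathbb E_n(Y_n)\to0$ a.s.*

Indeed, for each $m$, Lévy's upward theorem bounds $\limsup_n\mathbb E_n(Y_n)$ by $\mathbb E(\sup_{k\ge m}Y_k\mid\mathcal F_\infty)$, whose mean tends to zero as $m\to\infty$.

## Appendix B: Proof of Theorem 1

**Step 1: The energy identity.** Fix an optimal pair, which exists by Fact 1, and choose $u_0$ with $Bu_0=\lambda[\nabla f(x_*)+\xi_*]$. Define

$$d_n:=x_n-x_*,\qquad\Delta_n:=x_{n+1}-x_n,\qquad u_{n+1}:=u_n+\beta d_{n+1},\qquad q_n:=\nabla f(x_n)-\nabla f(x_*).$$

Since $T_n=T_n^{(\alpha)}-\beta(\mathrm{Id}-T_n)$, induction in (2) gives

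$$x_{n+1/2}=T_n^{(\alpha)}x_n-\lambda\nabla f_n(x_n)-\beta\sum_{\nu=1}^n(\mathrm{Id}-T_\nu)x_\nu.$$

With $(\mathrm{Id}-T_\nu)x_\nu=Bd_\nu+e_\nu$ and $x_{n+1/2}=x_{n+1}+\lambda\xi_{n+1}$, this reads

$$\Delta_n+B(\alpha d_n+u_n-u_0)+\alpha e_n+\beta s_n+\lambda[\nabla f_n(x_n)+\xi_{n+1}]=0.\tag{8}$$

Let $W:=\mathrm{Id}-\alpha B\succeq\beta\,\mathrm{Id}$. Substituting (8) into (7) eliminates every noise term:

$$\vartheta_n=2\langle d_{n+1},\ W\Delta_n+Bu_n+\alpha Bd_{n+1}+\lambda q_n\rangle.\tag{9}$$

Expansion of squares and Fact 1 give

$$\begin{aligned}
2\langle d_{n+1},W\Delta_n\rangle&=\|d_{n+1}\|_W^2-\|d_n\|_W^2+\|\Delta_n\|_W^2,\\
2\langle d_{n+1},Bu_n\rangle&=\tfrac1\beta\big(\|u_{n+1}\|_B^2-\|u_n\|_B^2\big)-\beta\|d_{n+1}\|_B^2,\\
2\langle d_{n+1},q_n\rangle&\ge\tfrac2L\|q_n\|^2-2\|\Delta_n\|\|q_n\|\ge-\tfrac L2\|\Delta_n\|^2.
\end{aligned}$$

Hence $V_{n+1}+D_n\le V_n+\vartheta_n$, where

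$$V_n:=\|d_n\|_W^2+\tfrac1\beta\|u_n\|_B^2,\qquad D_n:=\big(\beta-\tfrac{\lambda L}2\big)\|\Delta_n\|^2+(3\alpha-1)\|d_{n+1}\|_B^2.$$

Both coefficients in $D_n$ are positive. By (A6), Fact 2 applies to the $\mathcal F_n$-measurable $Z_n:=V_n+\sum_{k<n}D_k$. Thus $\sum_nD_n<\infty$ a.s. Since $B$ is positive definite on $(\ker B)^\perp$, it follows that, a.s.,

$$(V_n)_n\text{ converges},\qquad\Delta_n\to0,\qquad(\mathrm{Id}-P)d_n\to0.\tag{10}$$

As $V_n\ge\beta\|d_n\|^2$, assertion (i) follows.

**Step 2: Projection onto $\ker B$.** This step is pathwise, outside one null set. Boundedness of $(x_n)_n$ and (A1)(iii) give $e_n\to0$. By (A3), the eventually equi-Lipschitz $\nabla f_n$ converge to $\nabla f$ on a countable dense set, hence uniformly on bounded sets. Therefore $\nabla f_n(x_n)-\nabla f(x_{n+1})\to0$.

The sequence $(\xi_n)_n$ is bounded by (A8)(ii). If $T_n=T$, its boundedness follows instead from (8), because $e_n=s_n=0$ and $\|Bu_n\|^2\le\|u_n\|_B^2\le\beta V_n$.

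Introduce the tilted loss and one of its subgradients:

$$\Psi_n:=f+h_n+g+\langle c_n,\cdot\rangle,\qquad\zeta_n:=\nabla f(x_{n+1})+\xi_{n+1}+c_n\in\partial\Psi_n(x_{n+1}).$$

Applying $P$ to (8) and using $PB=0$ gives $P\zeta_n\to0$. The other component, $(\mathrm{Id}-P)\zeta_n$, is bounded, since $c_n\in\ker B$.

For $z\in\mathcal A$, the vector $x_{n+1}-z$ is bounded, and $(\mathrm{Id}-P)(x_{n+1}-z)\to0$ by (10). Splitting the inner product into these two components yields

$$\Psi_n(x_{n+1})-\Psi_n(z)\le\langle\zeta_n,x_{n+1}-z\rangle\to0.\tag{11}$$

**Step 3: Truncation and conditioning.** Fix $z\in\mathcal A$ and let $G_n:=[\Psi_n(x_n)-\Psi_n(z)]^+$. Function $\Psi_n$ has a subgradient of norm $\sigma_n$ at $x_n$, so $\Psi_n(x_n)-\Psi_n(x)\le\sigma_n\|x_n-x\|$ for every $x$. Taking $x=z$, and then $x=x_{n+1}$ together with (11), gives

$$G_n\le\sigma_n\|x_n-z\|,\qquad G_n\le\sigma_n\|\Delta_n\|+o(1).\tag{12}$$

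For an integer $M\ge1$, set

$$Y_n:=\frac{G_n\mathbf 1_{\{\sigma_n\le M\}}}{1+\|x_n-z\|}.$$

The first bound in (12) gives $0\le Y_n\le M$, and the second gives $Y_n\to0$ a.s. The denominator is $\mathcal F_n$-measurable and a.s. bounded in $n$. Hence Fact 3 yields $\mathbb E_n(G_n\mathbf 1_{\{\sigma_n\le M\}})\to0$ a.s. Using the first bound on $\{\sigma_n>M\}$,

$$\mathbb E_n(G_n)\le\|x_n-z\|\,\mathbb E_n\big(\sigma_n\mathbf 1_{\{\sigma_n>M\}}\big)+o(1).$$

On the other hand, the definition of $\Psi_n$ gives

$$\mathbb E_n(G_n)\ge\Phi(x_n)-\Phi(z)-\varepsilon_n(x_n)+\varepsilon_n(z)+\tfrac\beta\lambda\langle Pt_n,x_n-z\rangle.$$

By (A4)(i) and the Cauchy–Schwarz inequality, a.s.,

$$\Phi(x_n)-\Phi(z)\le\Big[\tfrac\beta\lambda\|Pt_n\|+\mathbb E_n\big(\sigma_n\mathbf 1_{\{\sigma_n>M\}}\big)\Big]\|x_n-z\|+o(1).\tag{13}$$

Outside one null set, (13) holds for all integers $M$ and all $z$ in a countable dense subset of $\mathcal A$. Fix such an outcome, with $\delta+\kappa<\infty$, and a cluster point $\bar x$. Pass to the limit along a subsequence converging to $\bar x$, and then let $M\to\infty$. This gives (5) on the dense subset, and on all of $\mathcal A$ by continuity. Assertion (ii) follows.

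**Step 4: Uniqueness of the cluster point.** If $\delta=\kappa=0$, then every cluster point solves (P), by (5). It remains to show that $(x_n)_n$ converges a.s. on the event where all its cluster points are solutions.

Choose finitely many solutions $x_*+k_j$ such that the vectors $k_j\in\ker B$ span all differences of solutions. Let $m:=\nabla f(x_*)+\xi_*\in\partial\Phi(x_*)$. Since $m\perp k_j$ and $\Phi(x_*+k_j)=\Phi(x_*)$, also $m\in\partial\Phi(x_*+k_j)$.

Step 1 therefore applies at $x_*+k_j$ with the same $u_0$. This replaces $d_n$ by $d_n-k_j$ and leaves $\|u_n\|_B$ unchanged. As $Wk_j=k_j$, the new energy is

$$V_n-2\langle d_n,k_j\rangle+\|k_j\|^2.$$

Both energies converge a.s., so $\langle x_n,k_j\rangle$ converges a.s. for every $j$. The difference of two cluster points is thus orthogonal to all $k_j$. If both points are solutions, that difference also lies in the span of the $k_j$, so it is zero. A bounded sequence with a single cluster point converges, which proves (iii). ∎

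## Appendix C: Proof of Theorem 2

Steps 1, 2 and 4 of Appendix B use only the hypotheses of Theorem 2. Since $c_n\to0$ and $h_n-h_n(0)\to h-h(0)$ uniformly on bounded sets, (11) with $z=x_*$ gives $\limsup_n\Phi(x_{n+1})\le\Phi(x_*)$ a.s. Every cluster point is feasible by Step 1, hence optimal. Step 4 completes the proof. ∎

## Appendix D: Proof of Corollary 1

Both tasks have solutions, by coercivity. Assumptions (A1)(i)–(iii) and (A3) follow from the definitions in Section II-A and the convergence of $(\mathbf R_n,\mathbf r_n)$.

For (HLS), $h_n=h=0$, and (A8)(ii) holds because $\|\xi_n\|\le\sqrt N$. For either choice in (1), $\ker B=\ker\mathbf R$, so

$$\mathbb E\|P\mathbf a_n\|^2=\operatorname{tr}(P\mathbf RP)=0.$$

Thus $P\mathbf r=0$ and, a.s., $P\mathbf R_n=0$ and $P\mathbf r_n=0$ for all $n\ge1$. It follows from (1) that $PT_n=P=PT$. Hence $Ps_n=0$, and Theorem 2 applies.

For (CRegLS), $T_n=T$, so $s_n=0$. Moreover, $l_n(\mathbf x)-l_n(\mathbf 0)=\frac12\mathbf x^\top\mathbf R_n\mathbf x-\mathbf r_n^\top\mathbf x$ converges a.s. to $l(\mathbf x)-l(\mathbf 0)$, uniformly on bounded sets. By Theorem 2, both blocks, and hence their average, converge to the same solution of (CRegLS). ∎
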